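# ANY DECREASING CONVERGENCE CURVE IS POSSIBLE FOR THE SLANT NEWTON METHOD IN SPATIALLY CONTINUOUS ELASTOPLASTICITY WITH SMALL HARDENING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the slant Newton method of Gruber and Valdman for the spatially continuous one-time-step problem of three-dimensional von Mises plasticity with linear isotropic hardening. Let $\kappa$ be the ratio of the elastic to the plastic shear stiffness. For $\kappa<2$ the method converges globally and linearly. For $\kappa>2$ we show that every strictly decreasing null sequence is exactly the sequence of errors, in the elastic energy norm, for suitable data and a suitable initial guess. With an exact line search, the energy error contracts with a factor of at most $1-4/(\kappa+1)^2$. We show that every positive number up to $1-32/(\kappa^2-\kappa)$ is the asymptotic factor for some fixed problem and initial guess. The examples have zero loads and constant material parameters. Their history variables are rough, but lie in $L_s$ for any prescribed $s<\infty$, and the trial stresses stay bounded in $L_s$. The proofs apply convex integration to all Newton iterates at once.

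**Key words.** plasticity, semismooth methods, Newton's method, lower bounds, convex integration

**AMS subject classifications.** 74C05, 65J15, 49M15, 49J45

## 1. Introduction

One implicit time step in elastoplasticity with hardening is a convex minimization problem. Carstensen [2] proved that alternating minimization in the displacement and the plastic strain converges linearly. Gruber and Valdman [5] eliminated the plastic strain and applied a slant Newton method, for which they proved local super-linear convergence after discretization in space. More general discrete models are treated in [12], and damped variants in [13].

For the spatially continuous problem, [5, Theorem 4.11] states local super-linear convergence if the yield functions of the trial stresses belong to $L_{2+\epsilon}$. This assumption is meant to bridge the norm gap of the mapping $\max\{0,\cdot\}$ found in [7]. Super-linear convergence in function space is known for regularized problems [8], and mesh-dependent iteration counts of related active set methods are studied in [11].

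We ask which convergence histories can actually occur in the continuous problem. The answer depends on
$$\kappa:=1+\frac{2\mu}{\sigma_y^2H^2},$$
where $\mu$ is the shear modulus, $\sigma_y$ the yield stress and $H$ the modulus of hardening. The benchmark in [5, § 6] has $\kappa\approx5.75$. We prove the following.

(i) If $\kappa>2$, every strictly decreasing null sequence is the error sequence of the method for some data and initial guess (Theorem 4.1). The constant 2 cannot be lowered.

(ii) With an exact line search, every $q$ with $0<q\le1-32/(\kappa^2-\kappa)$ is the limit of the ratios of successive energy errors for some data and initial guess (Theorem 4.3). No ratio ever exceeds $1-4/(\kappa+1)^2$.

Thus the undamped method may converge arbitrarily slowly. With line search, the worst asymptotic factor is $1-\Theta(H^4)$ as $H\to0$, whereas alternating minimization always achieves $1-1/\kappa=1-\Theta(H^2)$. All iterates in our examples satisfy the integrability assumption of [5], so that assumption is not sufficient. The discrete theorem of [5] is not affected.

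The form of (i) is modeled on the theorem of Greenbaum, Pták and Strakoš for GMRES [4]. Upper bounds as in (ii) are standard, cf. [6]. The example behind (ii) imitates the zigzag of de Klerk, Glineur and Taylor [3, Example 5.2], where an adversary chooses the search directions. Here the directions come from a fixed material law, and the slow phase never ends, which is impossible on any fixed mesh.

The main tool is Theorem 3.7, which turns a layered model of the iteration into an exact, compactly supported sequence of Newton iterates. It uses convex integration with laminates [10, 1]. The idea of reducing one set to another up to a small $L_s$-error, and of iterating on the error set, is taken from [9]. The new step is Proposition 3.4, which proves such a reduction for the Newton recursion by backward induction on the iteration index.

## 2. Mathematical Modeling

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain. Let $V_0$ consist of the fields in $[H^1(\Omega)]^3$ which vanish on a boundary part of positive surface measure. All loads and boundary displacements are zero. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius product and norm, and $a\odot b:=\frac12(ab^T+ba^T)$.

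The data of a time step are the previous plastic strain $p$, which is trace-free, and the previous hardening parameter $\alpha\ge0$. We measure strains in units of $\sigma_y/(2\mu)$ and stresses in units of $\sigma_y/\kappa$. With the Lamé constants $\lambda,\mu>0$, set
$$K:=\kappa-1,\qquad \Lambda:=\kappa\,\frac{3\lambda+2\mu}{6\mu},\qquad \rho:=1+H\alpha .$$
Hooke's law then reads $\mathbb Ce=\Lambda(\operatorname{tr}e)I+\kappa\operatorname{dev}e$. We call a pair $m=(p,\rho)$ with $\operatorname{tr}p=0$ and $\rho\ge1$ a *material*. By [5, (3.23)], the stress belonging to a total strain $e$ is
$$S_m(e)=\Lambda(\operatorname{tr}e)I+(\operatorname{dev}e-p)+K\,\Pi_\rho(\operatorname{dev}e-p),$$
where $\Pi_\rho$ is the projection onto the ball of radius $\rho$. The strain $e$ is *elastic* if $|\operatorname{dev}e-p|<\rho$ and *plastic* if $|\operatorname{dev}e-p|>\rho$. Otherwise it lies on the yield surface. Let $W_m$ be the potential of $S_m$ with $W_m(0)=0$.

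**Problem 2.1.** *Given a material field $m$ in $L_2(\Omega)$, find the minimizer $u\in V_0$ of $J(v):=\int_\Omega W_m(\varepsilon(v))\,dx$.*

The slanting function $S_m^o(e)$ is the derivative of $S_m$ off the yield surface and equals $\mathbb C$ on it. It is symmetric, and
$$\kappa^{-1}\mathbb C\le S^o_m(e)\le\mathbb C. \tag{2.1}$$
Define the linearized stress $T_m(e,\hat e):=S_m(e)+S_m^o(e)(\hat e-e)$. Given $v^j\in V_0$, the method computes $\hat v^j\in V_0$ and $v^{j+1}$ from
$$\int_\Omega\langle T_m(\varepsilon(v^j),\varepsilon(\hat v^j)),\varepsilon(w)\rangle\,dx=0\quad\forall w\in V_0,\qquad v^{j+1}=(1-t_j)v^j+t_j\hat v^j. \tag{2.2}$$
The slant Newton method of [5] has $t_j=1$. An *exact line search* chooses $t_j$ to minimize $J(v^{j+1})$. We write $\|v\|^2:=\int_\Omega\langle\mathbb C\varepsilon(v),\varepsilon(v)\rangle\,dx$ and $E_j:=J(v^j)-J(u)$.

We will use the identities
$$\operatorname{tr}T_m(e,\hat e)=3\Lambda\operatorname{tr}\hat e,\qquad T_{Rm}(Re,R\hat e)=R\,T_m(e,\hat e)\quad(R>0). \tag{2.3}$$
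If $n$ is a unit deviator, $e-p=xn$ and $\hat e-p=\hat xn$, then
$$T_m(e,\hat e)=\begin{cases}\kappa\hat x\,n&\text{if }|x|<\rho,\\ (\hat x+K\rho\operatorname{sgn}x)\,n&\text{if }|x|>\rho.\end{cases} \tag{2.4}$$
A *shear* is a matrix $n=\sqrt2\,b\odot\nu$, where $(b,\nu,\nu')$ is an orthonormal basis. It is a unit deviator with $n\nu'=0$. Every deviator is a nonnegative combination of five shears.

The following standard bounds are recorded for comparison.

**Proposition 2.2.** *For all data and initial guesses:*

(i) *the choice $t_j=1$ gives $\|v^{j+1}-u\|\le(\kappa-1)\|v^j-u\|$;*

(ii) *the exact line search gives $E_{j+1}\le(1-4/(\kappa+1)^2)E_j$;*

(iii) *alternating minimization gives $E_{j+1}\le(1-1/\kappa)E_j$.*

*Proof.* In the scalar product $(\cdot,\cdot)$ of $\|\cdot\|$, let $g$ be the gradient of $J$ at $v^j$, and let $A$ represent $S_m^o(\varepsilon(v^j))$. Then $g=\bar A(v^j-u)$, where $\bar A$ is the mean of such operators along a segment. By (2.1), $A$ and $\bar A$ have their spectra in $[1/\kappa,1]$. Now (i) follows from $A(\hat v^j-u)=(A-\bar A)(v^j-u)$.

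Let $d=-A^{-1}g$. The inequality $(A-1/\kappa)(1-A)\ge0$ yields
$$(g,d)^2\ge\frac{4\kappa}{(\kappa+1)^2}\|g\|^2\|d\|^2 .$$
The line search decreases $J$ by at least $(g,d)^2/(2\|d\|^2)$, and strong convexity gives $\|g\|^2\ge2E_j/\kappa$. This proves (ii). Alternating minimization is the step $v^j-g$, which decreases $J$ by at least $\|g\|^2/2$. ∎

## 3. Construction of Exact Newton Sequences

Fix a step length $t\in(0,1]$, an exponent $s\in[2,\infty)$ and an integer $N\ge0$.

### 3.1. States and Laminates

A state records the whole iteration at one material point. From step $N$ on, the Newton point $\hat v^j$ is meant to be the solution $u=0$.

**Definition 3.1.** Let $z=(e_0,\dots,e_N;\tau_0,\dots,\tau_N)$ be a tuple of symmetric matrices. Extend it by $e_{j+1}:=(1-t)e_j$ and $\tau_j:=\tau_N$ for $j\ge N$, and define $\hat e_j$ by
$$e_{j+1}=(1-t)e_j+t\hat e_j. \tag{3.1}$$
We call $z$ a *state* if $\operatorname{tr}\tau_j=3\Lambda\operatorname{tr}\hat e_j$ for all $j$. The states form a vector space $Z$, normed by the largest norm of a component.

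The set $\mathcal K_i$ consists of the states for which there is a material $m$ such that $\tau_N=S_m(0)$ and, for all $j\ge i$,
$$|\operatorname{dev}e_j-p|\ne\rho,\qquad\tau_j=T_m(e_j,\hat e_j).$$
For $i=0$ we say that $z$ is *admissible* with material $m$.

Note that $\hat e_j=0$ for $j\ge N$. We also need the subspaces
$$\mathcal L_i:=\{z\in Z:\ \tau_j=\tau_N+\mathbb C\hat e_j\ \text{ for all }j\ge i\}.$$
Choosing $p=-\tau_N/\kappa$ and $\rho$ large shows that $\mathcal L_i\subset\mathcal K_i$. In particular, $\mathcal K_N=\mathcal L_N=Z$.

The jumps permitted across a plane with unit normal $\nu$ form the subspace
$$Z_\nu:=\{z\in Z:\ e_j\in\mathbb R^3\odot\nu\ \text{ and }\ \tau_j\nu=0\ \text{ for all }j\}.$$
These subspaces span $Z$. Indeed, any strains $e_j\in\mathbb R^3\odot\nu$ are completed to an element of $Z_\nu$ by $\tau_j=\frac32\Lambda(\operatorname{tr}\hat e_j)(I-\nu\nu^T)$. A state with zero strains has deviatoric stresses, and these are combinations of shears.

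**Definition 3.2.** A *laminate* with barycenter $z$ is a finite family of *leaves* $z_\ell$ with weights $\theta_\ell$, obtained from the single leaf $z$ of weight 1 by repeated splitting. A splitting writes a leaf as a convex combination of states whose differences lie in one space $Z_\nu$, and distributes its weight accordingly.

The *mass* of a set of leaves is $\sum\theta_\ell M(z_\ell)$, where $M(z):=\max\{1,|z|\}^s$. A state $z$ is *reducible* to $\mathcal M\subset Z$ if there are laminates with barycenter $z$ whose leaves outside $\mathcal M$ have arbitrarily small mass.

Reducibility is transitive, since leaves may be split further.

**Lemma 3.3.** (i) *Let $z,z'$ lie in a fixed bounded set, with $|z-z'|$ small. Then $z$ is the barycenter of a laminate whose leaves other than $z'$ have mass $O(|z-z'|)$.*

(ii) *Let $z_R-z\in Z_\nu$ and $z_R/R\to\zeta$ as $R\to\infty$, and let $c\ge0$. If $z-c\zeta$ and all $z_R$ with large $R$ are reducible to $\mathcal M$, then so is $z$.*

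*Proof.* For (i), expand $z-z'$ in a fixed basis taken from $\bigcup_\nu Z_\nu$. Remove one term $c\zeta$ at a time by the splitting
$$y+c\zeta=(1-|c|)\,y+|c|\,(y+\zeta\operatorname{sgn}c).$$
For (ii), split $z=\frac cRz_R+(1-\frac cR)z'_R$. Then $z'_R\to z-c\zeta$, and (i) applies to $z'_R$. ∎

### 3.2. Reduction to Admissible States

**Proposition 3.4.** *Every state is reducible to $\mathcal K_0$.*

*Proof.* Since $\mathcal K_N=Z$, it suffices to reduce $\mathcal K_{i+1}$ to $\mathcal K_i$ for $0\le i<N$.

*Step 1: every $z\in\mathcal L_{i+1}$ is reducible to $\mathcal K_i$.* The *defect* $\tau_i-\tau_N-\mathbb C\hat e_i$ is a deviator and depends linearly on $z$. If it vanishes, then $z\in\mathcal L_i\subset\mathcal K_i$. We remove it by inserting thin layers which are partly plastic in step $i$ and elastic afterwards.

Let $n$ be a shear with vectors $\nu,\nu'$, and let $R$ be large. Take the materials
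$$m^+=(-\tau_N/\kappa,\,R),\qquad m^-=(-\tau_N/\kappa,\,3R).$$
We define states $z^\pm$ which have the same $e_j$ as $z$ for $j<i$, the same $\hat e_j$ for $j>i$, and the same $\tau_j$ for $j\ne i$. In step $i$ we set
$$e_i^\pm=e_i+R(1+t)n,\qquad \hat e_i^\pm=\hat e_i+a\odot\nu\pm a'\odot\nu',\qquad \tau_i^\pm=T_{m^\pm}(e_i^\pm,\hat e_i^\pm).$$
The later strains are given by (3.1). The trace conditions hold by (2.3) and $\operatorname{tr}n=0$. The vectors $a,a'\in\mathbb R^3$ are determined by
$$(\tau_i^++\tau_i^--2\tau_i)\nu=0,\qquad(\tau_i^+-\tau_i^-)\nu'=0. \tag{3.2}$$
By (2.1), this linear system has a symmetric positive definite matrix. With $z_R:=\frac12(z^++z^-)$ we obtain $z^+-z^-\in Z_{\nu'}$ and $z_R-z\in Z_\nu$.

Divide (3.2) by $R$ and let $R\to\infty$. Since $1<1+t<3$, the system for $(a,a')/R$ converges to the one with $z=0$ and $R=1$. By (2.4), the solution of that system is
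$$a'=0,\qquad a\odot\nu=-\frac{K}{\kappa+1}\,n .$$
Hence $e_{i+1}^\pm/R\to(1-t^2-tK/(\kappa+1))\,n$, and this limit has norm less than 1. Moreover, $e_j^\pm=(1-t)^{j-i-1}e^\pm_{i+1}+O(1)$ uniformly in $j>i$. So for large $R$ the strain $0$ and all $e_j^\pm$ with $j>i$ are elastic for $m^\pm$. As $z\in\mathcal L_{i+1}$, it follows that $z^\pm\in\mathcal K_i$. Thus $z_R$ is reducible to $\mathcal K_i$.

The limit $\zeta$ of $z_R/R$ has zero stresses, lies in $\mathcal L_{i+1}$, and has the defect $\kappa K(\kappa+1)^{-1}n$. Five applications of Lemma 3.3(ii) therefore remove the defect of $z$.

*Step 2: every $z\in\mathcal K_{i+1}$ is reducible to $\mathcal K_i$.* Let $m$ be the material of $z$. Adding a small deviator to $e_i$ keeps $z$ in $\mathcal K_{i+1}$. By Lemma 3.3(i), we may thus assume that $e_i$ is off the yield surface. It remains to remove the deviator $\tau_i-T_m(e_i,\hat e_i)$.

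Let $n$ be a shear with $n\nu'=0$. Let $\zeta\in Z_{\nu'}$ have $\tau_i=n$ as its only nonzero component. For $i<j<N$ solve the positive definite system
$$\big(\tau_N+\mathbb C(\hat e_j+a_j\odot\nu')-\tau_j\big)\nu'=0$$
for $a_j$. For these $j$, replace $\hat e_j$ by $\hat e_j+a_j\odot\nu'$ and $\tau_j$ by $\tau_N+\mathbb C(\hat e_j+a_j\odot\nu')$, and recompute the strains by (3.1). This gives $y\in\mathcal L_{i+1}$ with $y-z\in Z_{\nu'}$.

The states $z_R:=y+R\zeta$ lie in $\mathcal L_{i+1}$, so they are reducible to $\mathcal K_i$ by Step 1. Lemma 3.3(ii) allows us to pass from $z$ to $z-c\zeta$, which changes only $\tau_i$. Five such changes lead into $\mathcal K_i$. ∎

**Corollary 3.5.** *There is a constant $C$ such that every $z\in Z$ is the barycenter of a laminate with two kinds of leaves. Those of the first kind are admissible with materials $m_\ell$, and*
$$\sum\theta_\ell\big(M(z_\ell)+|m_\ell|^s\big)\le C\,M(z).$$
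*Those of the second kind have mass at most $M(z)/4$.*

*Proof.* For each point of the closed unit ball, Proposition 3.4 provides a laminate whose inadmissible leaves have mass below $1/8$. By Lemma 3.3(i), it serves a whole neighborhood with an additional mass below $1/8$. Compactness gives the claim for $|z|\le1$. For $R=|z|>1$, multiply the leaves and materials belonging to $z/R$ by $R$. This preserves admissibility, and $M(Ry)\le R^sM(y)$. ∎

### 3.3. From Laminates to Fields

For $\xi\in\mathbb R^3$ let $P:=|\xi|^2I-\xi\xi^T$. Define a linear map $\mathcal B(\xi)$ on $Z$ by
$$e_j\mapsto\xi\odot\big(2|\xi|^2e_j\xi-(\xi\cdot e_j\xi)\xi\big),\qquad
\tau_j\mapsto P\tau_jP+\tfrac12\big(3\Lambda\,\xi\cdot\hat e_j\xi-\operatorname{tr}(P\tau_j)\big)P .$$
The image of $\hat e_j$ has trace $|\xi|^2\,\xi\cdot\hat e_j\xi$, and the image of $\tau_j$ has $3\Lambda$ times this trace. So $\mathcal B(\xi)$ maps $Z$ into $Z$. For a unit vector $\nu$, the map $\mathcal B(\nu)$ is the identity on $Z_\nu$.

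Replacing $\xi$ by $\nabla$ gives a homogeneous differential operator $\mathcal B$ of order four. For a bounded open set $U$, let $\mathcal A(U)$ be the closure of $\mathcal B\,C_c^\infty(U;Z)$ in $L_s$. By Korn's inequality and $P\xi=0$, every field in $\mathcal A(U)$ satisfies
$$e_j=\varepsilon(v^j)\ \text{ with }v^j\in[H_0^1(U)]^3,\qquad\int_U\langle\tau_j,\varepsilon(w)\rangle\,dx=0\quad\forall w\in[H^1(U)]^3. \tag{3.3}$$
A function on $U$ is *piecewise constant* if it is constant on each of countably many disjoint open sets, its *pieces*, which cover $U$ up to a null set.

**Lemma 3.6.** *Let $(z_\ell,\theta_\ell)$ be a laminate with barycenter $z$, and let $\eta>0$. There is a piecewise constant field in $z+\mathcal A(U)$ which is bounded by $1+\max|z_\ell|$ and equals $z_\ell$ on distinct pieces of measure at least $(1-\eta)\theta_\ell|U|$.*

*Proof.* By induction it suffices to treat two leaves with $\zeta:=z_1-z_2\in Z_\nu$. Let $h\in W^{4,\infty}(\mathbb R)$ be periodic, with $h^{(4)}=\theta_2$ on an interval covering the fraction $\theta_1$ of the period and $h^{(4)}=-\theta_1$ on the rest. Let $U'\Subset U$ be a finite union of cubes of almost full measure. Let $\chi\in C_c^\infty(U;[0,1])$ equal 1 on $U'$. Put
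$$\Phi(x):=R^{-4}\chi(x)\,h(Rx\cdot\nu)\,\zeta .$$
Then $z+\mathcal B\Phi$ lies within $O(1/R)$ of the segment $[z_1,z_2]$. On $U'$ it takes exactly the values $z_1,z_2$, in proportions tending to $\theta_1,\theta_2$. Fix a large $R$.

It remains to make the field piecewise constant on $U\setminus\overline{U'}$, where $\Phi$ is smooth off finitely many planes. Cover a fixed fraction of this set by finitely many small disjoint balls which avoid the planes. Using a cutoff in each ball, replace $\Phi$ by its Taylor polynomial of degree four on the concentric ball of half the radius. There $\mathcal B\Phi$ becomes constant. The change of $D^4\Phi$ is uniformly small if the balls are small. Repeat this on the remaining set, with changes of sum less than $1/2$ in $\mathcal B\Phi$. The remaining measure decreases geometrically, and the limit is the required field. ∎

**Theorem 3.7.** *Let $(z_\ell,\theta_\ell)$ be a laminate with barycenter $0$ whose leaves are admissible with materials $m_\ell$. Let $Y:=(0,1)^3$ and $\eta>0$. Then there are piecewise constant fields $z\in\mathcal A(Y)$ and $m$ such that*

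(i) *$z(x)$ is admissible with material $m(x)$ almost everywhere;*

(ii) *$(z,m)=(z_\ell,m_\ell)$ on disjoint sets $Y_\ell$ with $|Y_\ell|\ge(1-\eta)\theta_\ell$;*

(iii) *the integral of $M(z)+|m|^s$ over $Y\setminus\bigcup Y_\ell$ is at most $\eta$.*

*If all $m_\ell$ have $p=0$, then $p=0$ can be achieved everywhere.*

*Proof.* Apply Lemma 3.6 on $Y$, and assign $m_\ell$ to the piece belonging to $z_\ell$. Call all other pieces unfinished. The integral $M_0$ of $M(z)$ over them can be made arbitrarily small.

On each unfinished piece $U$ the field is constant. Apply Lemma 3.6 there to the laminate of Corollary 3.5. Assign materials to the pieces belonging to leaves of the first kind, and call the other new pieces unfinished. We choose the tolerance, depending on $U$, so small that two bounds hold. The integral of $M$ over the new unfinished pieces is at most half the former integral of $M$ over $U$. The integral of $M+|m|^s$ over the finished pieces is at most $2C$ times that former integral.

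Repeat this procedure, and never change a finished piece. After $k$ rounds the integral of $M$ over the unfinished set is at most $2^{-k}M_0$. So is the measure of that set, since $M\ge1$. The pieces finished in all these rounds contribute at most $4CM_0$ to (iii). Hence the fields converge in $L_s$, and the limit lies in $\mathcal A(Y)$ and satisfies (i)–(iii).

For the last claim, replace $Z$ by its subspace $\{\tau_N=0\}$. All constructions above preserve this subspace, and $S_m(0)=0$ holds only for $p=0$. ∎

We call the pair $(z,m)$ of Theorem 3.7 a *block* of length $N$.

**Lemma 3.8.** *Let a sequence of blocks with the same $t$ be given, in which $m$ and all $e_j$ are bounded in $L_s(Y)$ by one constant. Let $w_i>0$ and $\sum w_i<\infty$. Then there are a material field on $\Omega$ with solution $u=0$ and a sequence $(v^j)$ satisfying* (2.2) *with $t_j=t$, such that*

**(R)** *$p$, $\alpha$ and all $\varepsilon(v^j)$ are piecewise constant and bounded in $L_s(\Omega)$, uniformly in $j$, and $\varepsilon(v^j)$ is off the yield surface almost everywhere.*

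*Moreover, each of $\|v^j\|^2$, $J(v^j)$ and $DJ(v^{j+1};v^{j+1}-v^j)$ is the sum, with weights $w_i$, of the corresponding integrals over the blocks.*

*Proof.* For large $R\ge1$, a cube in $\Omega$ contains disjoint adjacent slabs of volumes $w_i/R^2$. Fill the $i$th slab, up to a null set, with disjoint cubes. Copy the $i$th block onto each of them by a translation and dilation of $x$, and multiply its values by $R$. Elsewhere take zero strains and $m=(0,1)$.

By (3.3), the strains belong to fields $v^j\in[H^1_0(\Omega)]^3$, and (2.2) holds. Since $\tau_N=S_m(0)$ in each block, (3.3) also gives $DJ(0)=0$. The three integrands are homogeneous of degree two in $(z,m)$, which proves the last claim. ∎

By (R), the trial stresses and their yield functions are bounded in $L_s$. The elastic and plastic zones of every iterate are open up to null sets, so the elastoplastic interface of [5] has measure zero. The choice of $S_m^o$ on the yield surface plays no role.

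## 4. Possible Convergence Histories

### 4.1. The Undamped Method in Infinite Dimensions

**Theorem 4.1.** *Let $\kappa>2$ and $s\in[2,\infty)$, and let $\gamma_0>\gamma_1>\dots$ tend to zero. Then there are data with $p=0$ and an initial guess such that* (R) *holds and the slant Newton iterates satisfy*
$$\|v^j-u\|=\gamma_j\qquad\text{for all }j\ge0 .$$

By Proposition 2.2(i), this statement is false for every $\kappa<2$.

*Proof.* Take $t=1$. We first construct a laminate whose error stays almost constant up to step $N$ and then vanishes. Choose numbers
$$1+\delta>\rho_0>a_0>\rho_1>a_1>\dots>\rho_N>a_N=1,\qquad a_{N+1}:=0,$$
and define
$$b_N:=\kappa,\qquad b_{k-1}:=b_k\,\frac{\rho_k+a_{k+1}}{\rho_k+a_k}\quad(k=N,\dots,1).$$
The $b_k$ increase strictly with $k$. For $N\ge1$ we have $b_0\to\kappa/2>1$ as $\delta\to0$. So for small $\delta$ the numbers
$$\theta_0:=(b_0-1)/K,\qquad\theta_k:=(b_k-b_{k-1})/K$$
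are positive with sum 1. The recursion says that $K\theta_k\rho_k=b_{k-1}a_k-b_ka_{k+1}$ for $k\ge1$. Summation gives
$$K\sum_{k>j}\theta_k\rho_k=b_ja_{j+1}=\Big(1+K\sum_{k\le j}\theta_k\Big)a_{j+1}. \tag{4.1}$$

Fix a shear $n$ and let $e_j:=(-1)^ja_jn$. For the material $(0,\rho_k)$, the strain $e_j$ is plastic exactly if $k>j$. By (2.4), we obtain an admissible state $z_k$ by setting
$$\tau_j=(-1)^j(K\rho_k-a_{j+1})\,n\quad(j<k),\qquad\tau_j=(-1)^{j+1}\kappa a_{j+1}\,n\quad(k\le j\le N).$$
The $z_k$ differ from each other by elements of $Z_{\nu'}$. By (4.1), their mean $\bar z=\sum\theta_kz_k$ has zero stresses, so $\bar z\in Z_\nu$. Split $0$ into $\pm\bar z$, and then $\pm\bar z$ into the $\pm z_k$. This is a laminate with admissible leaves.

Let numbers $\epsilon_i>0$ be given. For each $i\ge0$, Theorem 3.7 with $N=i$ and small $\delta,\eta$ yields a block for which $A_{ij}:=\kappa^{-1}\int_Y\langle\mathbb Ce_j,e_j\rangle\,dx$ satisfies
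$$|A_{ij}-1|\le\epsilon_i\quad(j\le i),\qquad A_{ij}=0\quad(j>i).$$
These blocks obey the uniform bound required in Lemma 3.8. It remains to find positive summable weights with $\sum_iw_iA_{ij}=\gamma_j^2/\kappa$.

Let $\Delta_j:=(\gamma_j^2-\gamma_{j+1}^2)/\kappa>0$. Put $B_{ij}:=A_{ij}-1$ for $j\le i$, and $B_{ij}:=0$ otherwise. For summable $w$, taking differences gives the equivalent system
$$w_j=\Delta_j-\sum_{i\ge j}w_i\,(B_{ij}-B_{i,j+1}).$$
Choose $\epsilon_i:=2^{-i}\min_{j\le i}\Delta_j/(12\Delta_i)$. In the norm $\sup_j|w_j|/\Delta_j$, the sum on the right then defines an operator of norm at most $1/3$. So there is a solution with $|w_j-\Delta_j|\le\Delta_j/2$, and Lemma 3.8 completes the proof. ∎

### 4.2. The Exact Line Search in Infinite Dimensions

We use a bar of three layers. Under a constant step length it almost cycles far from its solution, and it is released at a prescribed step. We then combine infinitely many bars so that the line search selects this step length.

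For $\kappa'>2$ and $t\in(2/\kappa',1)$ define
$$\psi(x):=x+(\kappa'-1)\max\{-1,\min\{x,1\}\},$$
$$a:=\frac{2(t\kappa'-2)}{\kappa'+1-t},\qquad B:=\frac{a(\kappa'-1)}{2t},\qquad D:=\frac{a(a+2\kappa')}4 .$$
The function $\psi$ has a lower, a middle and an upper affine branch. It acts on vectors componentwise. Let
$$X^0:=(1,-1-a,1),\qquad X^1:=(1+a,-1,-1),\qquad \mathcal O:=\{x\in\mathbb R^3:\ x_1>1,\ x_2<-1,\ |x_3|<1\}.$$

**Lemma 4.2.** *Let $N\ge0$. For all small $\delta>0$ there are positive weights $\theta\in\mathbb R^3$ with sum 1, numbers $\beta_j$, and points $x^*$ and $x^j$ $(j\ge-N)$ without components $\pm1$, such that:*

(i) *for all $j\ge-N$ we have $\theta\cdot(x^j-x^*)=0$ and*
$$\psi(x^j)+\psi'(x^j)(x^{j+1}-x^j)/t=\psi(x^*)+\beta_j(1,1,1); \tag{4.2}$$

(ii) *for $j\ge0$ we have $x^j,x^*\in\mathcal O$, $\beta_j=0$ and $x^j-x^*=(1-t)^j(x^0-x^*)$;*

(iii) *as $\delta\to0$, we have $\theta\to(1,1,a)/(2+a)$ and $x^*\to(1+B+a/2)(1,-1,0)$, and $x^j$ tends to $X^0$ for even $j\le0$ and to $X^1$ for odd $j<0$.*

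*Proof.* Let $\psi_0,\psi_1,\psi_*$ be the affine maps on $\mathbb R^3$ whose components are the branches

- (middle, lower, upper) for $\psi_0$,
- (upper, middle, lower) for $\psi_1$,
- (upper, lower, middle) for $\psi_*$.

For two points $y^0,y^1$ put
$$\sigma^0:=\psi_0(y^0)+\psi_0'\,(y^1-y^0)/t,\qquad\sigma^1:=\psi_1(y^1)+\psi_1'\,(y^0-y^1)/t .$$
At $(y^0,y^1)=(X^0,X^1)$, the first two components of $t(\sigma^0-\sigma^1)$ equal $(\kappa'+1-t)a$, and the third equals $2(t\kappa'-2)$. So all three agree. Now prescribe
$$y^0_1=1+\delta^2,\qquad y_3^0=1-\delta^2,\qquad y_2^1=-1+\delta,\qquad y_3^1=-1-\delta .$$
The coordinates $y^1_1$ and $y_2^0$ enter the first and the second component with the nonzero coefficients $\pm(\kappa'+1-t)$. We choose them so that the three components still agree. Then $(y^0,y^1)\to(X^0,X^1)$ as $\delta\to0$.

Let $\theta$ be proportional to $(1,1,a_\delta)$, where $a_\delta$ is defined by $\theta\cdot(y^1-y^0)=0$. Since $X^1-X^0=(a,a,-2)$, we have $a_\delta\to a$.

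Define $x^*$ and $\beta$ by the nonsingular linear system
$$\psi_*(x^*)+\beta(1,1,1)=\sigma^0,\qquad\theta\cdot(x^*-y^0)=0 .$$
For $\delta=0$ its solution is $\beta=\kappa'-2/t$ together with the point in (iii). Hence $x^*\in\mathcal O$ for small $\delta$, and $\psi(x^*)=\psi_*(x^*)$.

For $-N\le j\le0$ set
$$x^j:=y^{\,j\bmod2}+\delta^2(1-t)^{j+1}(-1,\,1-a_\delta,\,1).$$
The added vector is orthogonal to $\theta$. For even $j\le-2$ we have $(1-t)^{j+1}>1$, so $x_1^j<1<x_3^j$, and $\psi=\psi_0$ near $x^j$. For odd $j$ the added vector is $O(\delta^2)$, so $\psi=\psi_1$ near $x^j$. Because the added vector is multiplied by $1-t$ in each step, it cancels on the left of (4.2). That side therefore equals $\sigma^0$ or $\sigma^1$, which proves (4.2) for $j<0$.

Finally, $x^0_1=1+t\delta^2$ and $x^0_3=1-t\delta^2$, so $x^0\in\mathcal O$. Define $x^j$ for $j>0$ by (ii). Since $\mathcal O$ is convex and $\psi$ is affine on it, (4.2) holds with $\beta_j=0$. ∎

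**Theorem 4.3.** *Let $0<q\le1-32/(\kappa^2-\kappa)$, $s\in[2,\infty)$ and $\eta>0$. Then there are data and an initial guess such that* (R) *holds and the slant Newton method with exact line search satisfies*
$$\lim_{j\to\infty}\frac{E_{j+1}}{E_j}=q,\qquad\Big|\frac{E_{j+1}}{E_j}-q\Big|\le\eta\quad\text{for all }j\ge0 .$$
*All step lengths equal one number $t\in(0,1)$.*

*Proof. Step 1: choice of $\kappa'$ and $t$.* Put
$$r:=(1-t)^2,\qquad G:=B^2+D,\qquad c:=4D,\qquad c':=2t(1-t)G,$$
$$q(\kappa',t):=\frac{cr+c'}{c+c'}\in(r,1).$$
Direct calculation gives
$$\frac D{B^2}=\frac{t^2(\kappa'+2)}{(\kappa'-1)(t\kappa'-2)},\qquad 1-q(\kappa',t)=\frac{2t(2-t)D}{2D+t(1-t)(B^2+D)} .$$
For $\kappa'>4$ and $t=4/\kappa'$ we have $2D>t^2B^2$, so the last denominator exceeds $tB^2$. Therefore
$$1-q(\kappa',4/\kappa')<2(2-t)\frac D{B^2}=\frac{32(\kappa'^2-4)}{\kappa'^3(\kappa'-1)}<\frac{32}{\kappa'^2-\kappa'} .$$
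Also $q(\kappa',t)\to0$ as $t\to1$. The assumption on $q$ forces $\kappa>6$. By continuity, there are $\kappa'\in(4,\kappa)$ and $t\in(4/\kappa',1)$ with $q(\kappa',t)=q$. Define $\omega\in(0,1)$ by $\kappa'=\kappa/(1+\omega K)$.

*Step 2: the blocks.* Fix a shear $n$ and $i\ge0$, and apply Lemma 4.2 with $N=i$. Layer $l\in\{1,2,3\}$ carries the strains
$$e_j=(x_l^{j-i}-x_l^*)\,n .$$
It consists of two materials. The first has the fraction $1-\omega$ and is $m=(-x_l^*n,1)$. The second has the fraction $\omega$ and
$$p=\frac{1-\omega}{\omega\kappa}\,S_m(0),$$
and its $\rho$ is so large that $0$ and all $e_j$ are elastic. With $\tau_j$ defined as the linearized stress, both give admissible states, by Lemma 4.2(ii).

At the strain $(x-x_l^*)n$, the mean stress of the two materials is $(1+\omega K)(\psi(x)-\psi(x_l^*))n$. By (4.2), their mean linearized stress in step $j$ is thus $(1+\omega K)\beta_{j-i}n$ in all three layers. Hence the mean states of the layers differ by elements of $Z_\nu$. Their average $\bar z$ with weights $\theta$ has zero strains and lies in $Z_{\nu'}$.

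We split $0$ into $\pm\bar z$ along $\nu'$. We split $\bar z$ into the layers along $\nu$, and each layer into its two materials along $\nu'$. For $-\bar z$ we reverse the signs of all states and of $p$. This is a laminate with admissible leaves. For small $\delta$ its strains and materials are bounded independently of $i$.

Take a block from Theorem 3.7 and put
$$G_{ij}:=\int_Y\big(W_m(e_j)-\langle S_m(0),e_j\rangle\big)dx,\qquad c_{ij}:=\int_Y\langle S_m(e_{j+1})-S_m(0),\,e_{j+1}-e_j\rangle\,dx .$$
The terms containing $S_m(0)$ integrate to zero by (3.3). We divide both quantities by the constant $(1+\omega K)/(2+a)$ and keep their names.

In the limit $\delta\to0$, the mean energy of the laminate, so normalized, is on $\overline{\mathcal O}$ the quadratic function
$$F(x)=\tfrac12\big[(x_1-x_1^*)^2+(x_2-x_2^*)^2+a\kappa'x_3^2\big].$$
We have $F(X^0)=F(X^1)=G$. Consequently
$$\nabla F(X^1)\cdot(X^1-X^0)=\nabla F(X^0)\cdot(X^0-X^1)=a^2+2a\kappa'=c .$$
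By Lemma 4.2, the limit values of $(G_{ij},c_{ij})$ are therefore
$$(\bar G_{ij},\bar c_{ij})=\begin{cases}(G,\ c)&\text{if }j<i,\\ r^{j-i}\,(G,\,-c')&\text{if }j\ge i.\end{cases}$$
For $j\ge i$, the integrands on the leaves are exactly proportional to $r^{j-i}$. On the rest of $Y$ they are bounded by a constant times $r^{j-i}M(z)$, by (2.1). Given $\epsilon>0$, we can thus choose $\delta$ and the tolerance in Theorem 3.7, depending on $i$, such that
$$|G_{ij}-\bar G_{ij}|+|c_{ij}-\bar c_{ij}|\le\epsilon\,2^{-i}r^j\qquad\text{for all }i,j\ge0. \tag{4.3}$$

*Step 3: the weights.* We solve
$$\sum_iw_ic_{ij}=0\qquad\text{for all }j\ge0. \tag{4.4}$$
Put
$$P_j:=\sum_{i>j}w_i,\qquad Q_j:=\sum_{i\le j}w_ir^{j-i},\qquad g_j:=\sum_iw_i(\bar c_{ij}-c_{ij}).$$
Then (4.4) reads $cP_j-c'Q_j=g_j$. Since $Q_j-rQ_{j-1}=w_j=P_{j-1}-P_j$, this is equivalent to
$$c'w_0=cP_0-g_0,\qquad(c+c')(P_j-qP_{j-1})=g_j-rg_{j-1}\quad(j\ge1).$$
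For given $g_j=O(r^j)$, a solution is provided by
$$P_j=q^j-\frac1{c+c'}\sum_{k>j}q^{j-k}(g_k-rg_{k-1}).$$
The series converges because $r<q$. For $g=0$ the resulting weights are $\bar w_0=c/c'$ and $\bar w_j=(1-q)q^{j-1}$. In general they satisfy
$$|w_j-\bar w_j|\le C\,r^j\sup_kr^{-k}|g_k|,$$
with $C$ independent of $\epsilon$.

By (4.3), $|g_k|\le2\epsilon r^k\sup_i|w_i|$. So for small $\epsilon$ the map $w\mapsto g\mapsto w$ is a contraction on $\ell^\infty$. Its fixed point solves (4.4) and satisfies $w_j=\bar w_j+O(\epsilon r^j)$. It is summable, and it is positive for small $\epsilon$.

Now apply Lemma 3.8. Up to the normalizing constant,
$$E_j=\sum_iw_iG_{ij}=G\,(P_j+Q_j)+O(\epsilon r^j)=G\,(1+c/c')\,q^j+O(\epsilon r^j).$$
Equation (4.4) says that $DJ(v^{j+1};v^{j+1}-v^j)=0$. By strict convexity, $t$ is the step length of the exact line search. Since $r<q$, both assertions follow for small $\epsilon$. ∎

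**Remark 4.4.** Let $q^*$ be the supremum of $\limsup_jE_j^{1/j}$ over all data and initial guesses, for the method with exact line search. Proposition 2.2(ii) and Theorem 4.3 give
$$\frac4{(\kappa+1)^2}\le1-q^*\le\frac{32}{\kappa^2-\kappa}.$$
For $\kappa>33$ we may choose $q>1-1/\kappa$. On the resulting problem, the Newton sequence is asymptotically slower than alternating minimization from any initial guess.

### 4.3. Consequences in Finite Dimensions

Let $V_h\subset V_0$ be finite element spaces with $\operatorname{dist}(v,V_h)\to0$ for every $v\in V_0$.

**Corollary 4.5.** *Take an example from Theorem 4.1 or 4.3. Let the discrete materials satisfy $m_h\to m$ in $L_2$, and let $v_h^0\to v^0$ in $V_0$. Then the discrete solutions and iterates satisfy $u_h\to u$ and $v_h^j\to v^j$ for every $j$.*

*Proof.* The stress is Lipschitz continuous in $(m,e)$, so strong convexity gives $u_h\to u$. Suppose that $v_h^j\to v^j$. Then the stresses converge in $L_2$. By (R), the bounded tangents $S^o_{m_h}(\varepsilon(v_h^j))$ converge in measure. Hence, for $w_h\in V_h$ with $w_h\to\hat v^j$, the residual of $w_h$ in the discrete version of (2.2) tends to zero. By (2.1), $\hat v_h^j\to\hat v^j$. Since $\hat v^j\ne v^j$, strong convexity also gives convergence of the line search step lengths. ∎

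Any finite part of the constructed history is thus reproduced, to any accuracy, on all sufficiently fine meshes. In particular, for $\kappa>2$ the super-linear convergence in [5, Theorem 4.14] cannot be uniform in the mesh size.

## 5. An Explicit Example

The failure of [5, Theorem 4.11] can already be seen without convex integration, by localizing the classical two-cycle of the scalar Newton method. Let $\kappa>2$, $p=0$ and $\alpha=0$, so that $u=0$.

Use cylindrical coordinates with $\varrho=(x_1^2+x_2^2)^{1/2}$. Let $d(\varrho,x_3)$ be the hyperbolic distance from $(1,0)$ in the half-plane $\varrho>0$, so that $\varrho|\nabla d|=1$ almost everywhere. Put
$$v(x):=\sqrt2\,K\max\{0,1-d\}\,(-x_2,x_1,0).$$
This field is Lipschitz continuous and divergence-free. It satisfies $|\varepsilon(v)|=K>1$ almost everywhere on a solid torus, and it vanishes elsewhere. By (2.4), $T_m(\varepsilon(v),-\varepsilon(v))=0$ almost everywhere.

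The same holds for $v^0(x):=\delta\,v((x-x_0)/\delta)$ with $x_0\in\Omega$ and small $\delta$. Hence the slant Newton iterates are $v^j=(-1)^jv^0$. They have bounded trial stresses and are arbitrarily close to $u$ in $W^{1,s}$ for every $s<\infty$. The reason is that [7] bounds the linearization error in $L_2$ by the $L_{2+\epsilon}$-norm of the current error. Membership in $L_{2+\epsilon}$ does not turn this into a contraction in a single norm.

Three questions remain open. We have not treated the borderline case $\kappa=2$. The constants 4 and 32 in Remark 4.4 do not match. Finally, in Theorems 4.1 and 4.3 both the history variables and the initial guess are constructed. They are admissible in [5, Problem 2.3], but we do not claim that they arise from earlier time steps under smooth loads.
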